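\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sno}{\mathbb{S}^{n+1}}
\newcommand{\Snop}{\mathbb{S}^{n+1}_{+}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FR}{\mathrm{FR}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{Lifted Affine Facial Reduction: One Linear Program versus Iterated Facial Reduction for Binary Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine facial reduction (affine FR) shrinks the matrix variable of a semidefinite relaxation of a binary program by solving one linear program (LP). Hu and Yang proved that, on the Shor relaxation, it reduces at least as much as diagonal and diagonally dominant partial FR. We extend this comparison to general relaxations and determine how large the LP must be. If the quadratic terms of the constraints form a graph of treewidth $w$, one LP with at most $2^{w+1}(n-w)$ variables reduces at least as much as \emph{full} facial reduction and restores Slater's condition, whatever the singularity degree. The Shor relaxation is the case $w=0$. For an arbitrary relaxation, one LP with $2^{k+1}\binom{n}{k+1}$ added inequalities reduces at least as much as the \emph{entire run} of factor-width-$k$ partial FR; the previous LP-based method used one LP per step. Among LP lifts chosen independently of the constraint data, the two sizes are optimal up to factors $2^{O(w)}$ and $2^{O(k)}$. In particular, the second task requires exactly $\Theta(n^{k+1})$ inequalities for fixed $k$.
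\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) relaxations are a standard source of bounds for binary optimization problems. Their feasible sets often lie in a proper face of the positive semidefinite cone. Slater's condition then fails, and the matrix variable is larger than necessary. Facial reduction (FR) \cite{BW} repairs both defects, but it solves a sequence of auxiliary SDPs. Partial FR \cite{PP} and Sieve-SDP \cite{ZPT} lower the cost by searching for restricted certificates.

Hu and Yang \cite{HY} introduced \emph{affine FR}, which obtains a face from the affine hull of the linear programming (LP) relaxation. Their main theorem states that, on the Shor relaxation,
\begin{equation}\label{eq:HY}
r_A\le r_P^+\le r_P\le r_S=n+1 .
\end{equation}
These are the matrix orders left by affine FR, diagonally dominant partial FR, diagonal partial FR, and Sieve-SDP.

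Later work extends this picture in two ways. For the Shor relaxation with linear constraints, Hu \cite{Hu} showed that an LP finds the minimal face and so restores Slater's condition. He also showed that quadratic constraints can raise the singularity degree to $n$. For general relaxations, Hu, Smith and Xu \cite{HSX} gave an LP with $2^k\binom nk$ inequalities that matches one step of factor-width-$k$ partial FR. To match later steps they solve a new LP each time, and their method need not end with a strictly feasible problem. The number of steps matters, since partial FR can take $n$ of them \cite{HX}.

In this paper we ask how much of an iterated FR procedure can be replaced by a \emph{single} LP. We apply affine FR once, to a lifted linear relaxation, and make three contributions. First, a junction-tree LP reduces at least as much as full FR and restores Slater's condition. It has $O(n)$ variables when the quadratic terms of the constraints have bounded treewidth. Second, for every relaxation, the polyhedron of \cite{HSX} taken one level higher matches all steps of factor-width-$k$ partial FR at once. These results form Theorem~\ref{thm:main}. Third, Theorem~\ref{thm:lower} gives matching lower bounds on the size of the lift, and shows that large grid minors rule out any small lift that matches full FR. The lifts themselves are classical \cite{SA,WJ,BM}; what is new is the comparison with FR and its optimality.

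\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Coordinates of $\R^{n+1}$ are indexed by $0,\dots,n$, with unit vectors $e_0,\dots,e_n$. For $x\in\R^n$ put $\tilde x=(1,x^T)^T$ and $Y(x)=\tilde x\tilde x^T$. For $Y\in\Sno$ put $x(Y)=(Y_{01},\dots,Y_{0n})^T$. The restriction of $x$ to an index set $B$ is $x_B$. We set $\dim\emptyset=-1$. All computations are in exact arithmetic.

\section{Preliminaries}

\subsection{SDP relaxations for binary programs}

Let $P=\{x\mid Ax\le b\}\subseteq[0,1]^n$ be nonempty and let $F=P\cap\{0,1\}^n$. An \emph{SDP relaxation} for $F$ is a set $L\cap\Snop$, where $L$ is a polyhedron containing $Y(x)$ for all $x\in F$. The \emph{arrow constraints} are $Y_{00}=1$ and $Y_{ii}=Y_{0i}$ for $i\in[n]$. In the \emph{Shor relaxation}, $L$ consists of the arrow constraints and $Ax(Y)\le b$.

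Let the columns of $V$ be a basis of a subspace $\V\subseteq\R^{n+1}$. The \emph{reduction to $\V$} is the substitution $Y=VRV^T$ with $R\succeq0$, and its \emph{order} is $\dim\V$. It is \emph{valid} if $\tilde x\in\V$ for all $x\in F$. As in \cite{HY,HSX}, a valid reduction keeps all lifted feasible points but may strengthen the relaxation. The reduced problem satisfies \emph{Slater's condition} if it has a feasible $R\succ0$. Equivalently, some matrix in $L\cap\Snop$ has range exactly $\V$. Affine FR is the reduction to $\spn\{\tilde x\mid x\in P\}$, and has order $r_A=\dim P+1$.

\subsection{Full and partial facial reduction}

Let $\V_{\FR}$ be the sum of the ranges of the matrices in $L\cap\Snop$, and let $r_{\FR}=\dim\V_{\FR}$. This subspace describes the minimal face containing the relaxation, which is where full FR ends.

A matrix has \emph{factor width at most $k$} if it is a sum of matrices $uu^T$ in which each $u$ has at most $k$ nonzero entries. A \emph{width-$k$ sequence} is a chain $\R^{n+1}=\V_0\supseteq\V_1\supseteq\dots\supseteq\V_d$ with $\V_i=\V_{i-1}\cap\ker W_i$, where $W_i$ has factor width at most $k$ and
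\begin{equation}\label{eq:step}
\langle W_i,Y\rangle\le0\qquad\text{for all }Y\in L\text{ with }\range Y\subseteq\V_{i-1}.
\end{equation}
Let $r_k$ be the least value of $\dim\V_d$ over all such sequences, of any length. If $Y\succeq0$, then $\langle W_i,Y\rangle\le0$ implies $W_iY=0$. Induction gives $\V_{\FR}\subseteq\V_d$, so $r_{\FR}\le r_k$.

Partial FR depends on the bases used for the intermediate faces. Our definition covers every choice in which $R$ is a principal submatrix of $Y$ up to diagonal scaling: rescale the exposing matrix for $R$ and pad it with zeros. This includes the bases used in \cite{HY,HX}. It also covers the representation of faces by equations in \cite{HSX}. Diagonal and diagonally dominant exposing matrices have factor width at most one and two, so $r_1\le r_P$ and $r_2\le r_P^+$ on the Shor relaxation.

\subsection{The constraint graph}

Call a constraint of $L$ \emph{universal} if $Y(x)$ satisfies it for every $x\in\{0,1\}^n$. The arrow, nonnegativity, McCormick and triangle constraints are universal. The \emph{constraint graph} has vertex set $[n]$. It has the edge $ij$ if $Y_{ij}$ occurs in some constraint that is not universal.

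Linear constraints on $x(Y)$ create no edges, however dense they are, and the objective plays no role. Thus the Shor relaxation has no edges, even after universal constraints are added. The theta relaxation of the stable set problem on a graph $G$, with any linear side constraints, has constraint graph $G$.

A \emph{tree decomposition} of a graph on $[n]$ is a tree $\T$ with a \emph{bag} $B_t\subseteq[n]$ at each node. Every vertex and every edge must lie in a bag, and the bags containing a given vertex must form a subtree. The \emph{width} is $w=\max_t|B_t|-1$, and the least possible width is the \emph{treewidth}. After contracting edges of $\T$, no bag is contained in a neighboring bag. There are then at most $n-w$ bags: root $\T$ at a largest bag, and note that every other bag introduces a new vertex.

A \emph{consistent family} $\mu=(\mu_t)$ consists of probability distributions $\mu_t$ on $\{0,1\}^{B_t}$ such that neighboring ones have the same marginal on the intersection of their bags. Put
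\[
\Omega(\mu)=\{x\in\{0,1\}^n\mid\mu_t(x_{B_t})>0\text{ for all }t\}.
\]
The following fact is standard; see \cite{WJ,BM}.

\begin{lem}\label{lem:glue}
For every consistent family $\mu$ there is a distribution on $\{0,1\}^n$ with marginals $\mu_t$ and support exactly $\Omega(\mu)$.
\end{lem}
\begin{proof}
Root $\T$ and sample the root bag from its distribution. Visit the other nodes, parents first. At a node $t$ with parent $t'$, the variables of $B_t$ already sampled are exactly those in $B_t\cap B_{t'}$. Sample the others from $\mu_t$ conditioned on these. By consistency and induction, $x_{B_t}$ has law $\mu_t$. Hence the support lies in $\Omega(\mu)$. Conversely, at a point of $\Omega(\mu)$ all the conditional probabilities used are positive.
\end{proof}

\section{Lifted Affine FR}

\subsection{The procedure}

A \emph{template} is a polyhedron $Q\subseteq\Sno$ that contains $Y(x)$ for all $x\in\{0,1\}^n$, and whose points satisfy the arrow constraints and $x(Y)\in[0,1]^n$. Its \emph{size} is the least $N$ such that $Q$ is an affine image of a polyhedron with $N$ inequalities and any number of equations. Given $Q$, \emph{lifted affine FR} has three steps.
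\begin{enumerate}
\item \textbf{Lift.} Form $P_Q=\{x(Y)\mid Y\in Q\cap L\}\cap P$.
\item \textbf{Find the affine hull.} Compute $\V_Q=\spn\{\tilde x\mid x\in P_Q\}$.
\item \textbf{Reduce.} Apply the reduction to $\V_Q$, whose order is $r_Q=\dim P_Q+1$.
\end{enumerate}
Since $F\subseteq P_Q\subseteq P$, the reduction is valid and $r_Q\le r_A$. If $P_Q=\emptyset$, the procedure has proved that $F=\emptyset$. We use two templates.

\paragraph{The level-$k$ template.}
For $2\le k\le n$, take a distribution on $\{0,1\}^B$ for each $k$-subset $B\subseteq[n]$, any two agreeing on their common variables. Let $Q_k$ be the set of the resulting matrices $Y$, with $Y_{00}=1$, $Y_{0i}=\mathbb E[x_i]$ and $Y_{ij}=\mathbb E[x_ix_j]$. This is the Sherali--Adams construction \cite{SA} used in \cite{HSX}. Its size is at most $2^k\binom nk$.

\paragraph{The junction-tree template.}
Let $\T$ be a tree decomposition of the constraint graph, of width $w$. A consistent family $\mu$ determines in the same way the entries $Y_{00}$, $Y_{0i}$, $Y_{ii}$, and $Y_{ij}$ for $i,j$ in a common bag. Leaving the other entries free gives a template $Q_\T$ of size at most $2^{w+1}(n-w)$.

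The constraints of $L$ that are not universal involve only the determined entries. Let $\Lambda$ be the polytope of consistent families that satisfy these constraints and whose vector of means $x(\mu)$ lies in $P$. If $\Lambda\ne\emptyset$, take $\bar\mu$ in its relative interior and define
\[
\V_\T=\spn\{\widetilde{x(\mu)}\mid\mu\in\Lambda\},\qquad
\V_\Omega=\spn\{\tilde x\mid x\in\Omega(\bar\mu)\}.
\]
If $\Lambda=\emptyset$, both subspaces are $\{0\}$. Their dimensions are denoted by $r_\T$ and $r_\Omega$. Lemma~\ref{lem:tree} shows that $\V_\T$ is the output of lifted affine FR with $Q_\T$. The subspace $\V_\Omega$ is the one that restores Slater's condition.

\subsection{Computing the subspaces}\label{sec:compute}

A relative interior point of a system $Dz\ge f$, $Ez=g$ can be found by the single LP \cite{FRT}
\[
\max\{t_0+\mathbf 1^Tt\mid Dz-z_0f\ge t,\ z_0\ge t_0,\ Ez=z_0g,\ 0\le t_0\le1,\ \mathbf 0\le t\le\mathbf 1\}.
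\]
The feasible pairs $(z,z_0)$ form a convex cone. So, at an optimum, every component of $(t_0,t)$ that can be positive equals one. The system is therefore feasible exactly when $t_0=1$. In that case $z/z_0$ satisfies strictly every inequality that is not an implicit equality, which gives the affine hull. Projecting the affine hull gives $\V_Q$ or $\V_\T$.

The same solution gives $\V_\Omega$ without listing $\Omega(\bar\mu)$. Let $\mathcal N$ be the linear space of real-valued families, with no sign or normalization constraints, that satisfy the marginal equations and vanish wherever $\bar\mu$ does. Map a family to its total mass and first moments. We claim that the image of $\mathcal N$ is $\V_\Omega$.

The marginals of the point mass at any $x\in\Omega(\bar\mu)$ belong to $\mathcal N$ and are mapped to $\tilde x$. Conversely, let $\mu\in\mathcal N$. For small $\epsilon>0$, the family $\bar\mu+\epsilon\mu$ is a positive multiple of a consistent family with the same support as $\bar\mu$. By Lemma~\ref{lem:glue}, the images of $\bar\mu+\epsilon\mu$ and of $\bar\mu$ lie in $\V_\Omega$, and hence so does the image of $\mu$. Thus one LP and Gaussian elimination give both subspaces.

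\section{A Theoretical Comparison}

Table~\ref{tab:compare} places the main theorem next to the earlier guarantees.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llllll}\toprule
Result & Relaxation & LPs & Size of lift & Matches & Slater guaranteed\\\midrule
\cite{HY} & Shor & one & no lift & methods in \eqref{eq:HY} & if $\aff P=\aff F$\\
\cite{Hu} & Shor & one & no lift & full FR & yes\\
\cite{HSX} & any affine $L$ & one per step & $2^k\binom nk$ & width-$k$ FR & no\\
Thm.~\ref{thm:main}(i) & treewidth $w$ & one & $2^{w+1}(n-w)$ & full FR & yes\\
Thm.~\ref{thm:main}(ii) & any & one & $2^{k+1}\binom n{k+1}$ & width-$k$ FR & no\\\bottomrule
\end{tabular}
\caption{Guarantees for LP-based facial reduction.}\label{tab:compare}
\end{table}

\begin{thm}\label{thm:main}
Let $L\cap\Snop$ be any SDP relaxation for $F=P\cap\{0,1\}^n$.
\begin{enumerate}
\item[(i)] Let $\T$ be a tree decomposition of width $w$ of the constraint graph. One LP, for a system in at most $2^{w+1}(n-w)$ variables, yields valid reductions of orders $r_\T$ and $r_\Omega$ with
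\[
r_\T\le r_A\qquad\text{and}\qquad r_\T\le r_\Omega\le r_{\FR}\le r_k\quad\text{for all }k.
\]
Unless the LP proves that $F=\emptyset$, the reduced relaxation of order $r_\Omega$ satisfies Slater's condition.
\item[(ii)] Let $1\le k<n$, with no assumption on the constraint graph. One LP, using the template $Q_{k+1}$, yields a valid reduction with
\[
r_{Q_{k+1}}\le\min\{r_A,r_k\}.
\]
\end{enumerate}
Each inequality comes from an inclusion of the corresponding subspaces.
\end{thm}

The theorem follows from Section~\ref{sec:compute} and Lemmas~\ref{lem:tree} and~\ref{lem:level} below.

\subsection{Full FR}

The idea is to build a Slater point by averaging rank-one matrices, as in \cite{Tun,HY}. Here the averaged binary points need not be feasible: only their average has to lie in $L$. The case of a product distribution is the construction in \cite{Hu}. Chordal structure was used earlier to describe minimal faces of matrix completion problems in \cite{DPW}.

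\begin{lem}\label{lem:tree}
We have $\V_{Q_\T}=\V_\T\subseteq\V_\Omega\subseteq\V_{\FR}$. If $\Lambda\neq\emptyset$, some matrix in $L\cap\Snop$ has range exactly $\V_\Omega$.
\end{lem}
\begin{proof}
Every $Y\in Q_\T\cap L$ with $x(Y)\in P$ comes from a family $\mu\in\Lambda$ with $x(\mu)=x(Y)$. This settles the case $\Lambda=\emptyset$.

Now let $\mu\in\Lambda$, let $\pi$ be the distribution from Lemma~\ref{lem:glue}, and put
\[
Y_\mu=\sum_{x\in\Omega(\mu)}\pi(x)\,\tilde x\tilde x^T .
\]
This matrix satisfies the universal constraints by convexity. It satisfies the other constraints of $L$ because they involve only entries determined by $\mu$. Hence $Y_\mu\in Q_\T\cap L\cap\Snop$ and $x(Y_\mu)=x(\mu)$. With the first paragraph, this gives $\V_{Q_\T}=\V_\T$.

All weights $\pi(x)$ in the sum are positive, so $\range Y_\mu=\spn\{\tilde x\mid x\in\Omega(\mu)\}$. For $\mu=\bar\mu$ this range is $\V_\Omega$. This proves the last claim and the inclusion $\V_\Omega\subseteq\V_{\FR}$.

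Finally, a nonnegative coordinate that vanishes at the relative interior point $\bar\mu$ vanishes on all of $\Lambda$. Thus $\Omega(\mu)\subseteq\Omega(\bar\mu)$ for every $\mu\in\Lambda$. It follows that $\widetilde{x(\mu)}=Y_\mu e_0\in\V_\Omega$.
\end{proof}

For the Shor relaxation the bags are singletons and $\Lambda$ is a copy of $P$, so $r_\T=r_A$. The order $r_\Omega$ is $n+1$ minus the number of variables fixed at zero or one on $P$. This number equals $r_P^+$ by \cite[Section~4.2]{HY}. Theorem~\ref{thm:main}(i) then reads
\[
r_A\le r_\Omega=r_{\FR}=r_P^+ ,
\]
which recovers the comparison for affine FR in \eqref{eq:HY} and the minimal face found in \cite{Hu}. With quadratic constraints, $r_\Omega$ can be much smaller than $r_{\FR}$.

\begin{ex}
Let $P=\{x\in[0,1]^n\mid x_i\le\frac12\text{ for }i<n\}$, so that $F=\{\mathbf 0,e_n\}$. Add the valid constraints $Y_{ii}+Y_{in}\le0$, $i<n$, to the Shor relaxation. The constraint graph is a star. The LP forces $\mathbb E[x_i]=0$ for $i<n$, so $r_\Omega=2$.

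On the other hand, take $x_n=\frac12$ and $x_i=\epsilon$ for $i<n$. Put $Y_{in}=-\epsilon$ and $Y_{ij}=\epsilon^2$ for distinct $i,j\in[n-1]$, and complete $Y$ by the arrow constraints. The Schur complement of $Y_{00}$ is positive definite when $9(n-1)\epsilon<1-\epsilon$. Hence $r_{\FR}=r_A=n+1$.
\end{ex}

\begin{remark}
The proof of Lemma~\ref{lem:tree} gives two further extensions of Theorem~\ref{thm:main}(i).

(a) Suppose that some rows of $Ax\le b$ are each supported in a bag. Set $\mu_t(a)=0$ whenever $a$ violates such a row. Every point of $\Omega(\mu)$ then satisfies these rows. So any constraint valid for all binary solutions of these rows, such as their products with the variables, may be treated as universal.

(b) Suppose that there are also $q$ continuous variables, which enter $L$ only through row and column zero. This is the case in the mixed-binary Shor relaxation of \cite{HY}. Add them to $\Lambda$. In forming $Y_\mu$, give them their LP values plus independent standard Gaussian noise. The moment matrix $Y_{\bar\mu}$ then lies in $L$ and has range $\V_\Omega\times\R^q$, which takes the place of $\V_\Omega$.
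\end{remark}

\subsection{Partial FR}

For $Y\in Q_k$ and $u$ with at most $k$ nonzero entries, it is shown in \cite{HSX} that $u^TYu=0$ implies $(Yu)_0=0$. One more level gives the whole equation $Yu=0$. This is what the next FR step needs.

\begin{lem}\label{lem:level}
Let $1\le k<n$. For every width-$k$ sequence $\V_0\supseteq\dots\supseteq\V_d$ and every $Y\in Q_{k+1}\cap L$, we have $\range Y\subseteq\V_d$. In particular, $\V_{Q_{k+1}}\subseteq\V_d$.
\end{lem}
\begin{proof}
If $|B|\le k+1$, the principal submatrix of $Y$ on $\{0\}\cup B$ is a moment matrix of a distribution. It is therefore positive semidefinite.

Assume that $\range Y\subseteq\V_{i-1}$, and write $W_i=\sum uu^T$ with each $u$ having at most $k$ nonzero entries. Each term $u^TYu$ is nonnegative, and the sum is nonpositive by \eqref{eq:step}. So every term is zero. For any index $j$, the principal submatrix on $\{j\}\cup\operatorname{supp}u$ is positive semidefinite, whence $(Yu)_j=0$. Thus $W_iY=0$ and $\range Y\subseteq\V_i$. The first claim follows by induction. The second follows from $\widetilde{x(Y)}=Ye_0$.
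\end{proof}

The method of \cite{HSX} applies the template $Q_k$, adds to $L$ the equations $\range Y\subseteq\V$ for the subspace $\V$ just found, and repeats. Because it strengthens $L$ between rounds, its final face may be smaller than that of partial FR, and we do not compare that face with $\V_{Q_{k+1}}$. The same iteration run with $Q_{k+1}\subseteq Q_k$ is at least as strong in every round. The next example shows that, with $Q_k$, linearly many rounds can be needed just to reach the order $r_k$.

For a tuple $s=(s_1,\dots,s_k)$ of distinct indices in $[n]$, define
\begin{equation}\label{eq:us}
u_s=e_{s_1}-e_{s_2}-\dots-e_{s_k},\qquad \ell_s(x)=u_s^T\tilde x .
\end{equation}
On $\{0,1\}^k$, the form $\ell_s$ equals one at $p=(1,0,\dots,0)$, and its zeros are the $k$ neighbors of $p$. These are affinely independent, so the binary zeros of $\ell_s$ affinely span the hyperplane $\ell_s=0$.

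\begin{ex}
Let $k\ge2$ and $n=km+1$. Split $[n-1]$ into $m$ tuples of length $k$, with vectors $u_1,\dots,u_m$ and forms $\ell_1,\dots,\ell_m$ as in \eqref{eq:us}. Let $P=\{x\in[0,1]^n\mid|\ell_j(x)|\le\frac12\text{ for all }j\}$. Let $L$ consist of the arrow constraints and
\[
u_1^TYu_1=0,\qquad u_{j+1}^TYu_{j+1}=(Yu_j)_n\quad(1\le j<m).
\]
The matrices $u_ju_j^T$ define a width-$k$ sequence, so $r_k=n+1-m=\dim F+1$. Both parts of Theorem~\ref{thm:main} reach this order with one LP. Part (i) needs only $2^{k+1}m$ variables, using as bags the tuples with $n$ added.

We claim that round $i$ of the iteration with $Q_k$ returns exactly $\{u_1,\dots,u_i\}^\perp$, so that $m=(n-1)/k$ rounds are needed. By induction, that round imposes $Yu_j=0$ for $j<i$. Hence $u_i^TYu_i=0$, and the subspace found is contained in $\{u_1,\dots,u_i\}^\perp$.

For the reverse inclusion, choose small numbers $\delta_{i+1}>\dots>\delta_m>0$, and put $\delta_j=0$ for all other $j$. Define a signed measure as follows. The variable $x_n$ is uniform. Given $x_n=c$, the tuples are independent, and tuple $j$ has mass $\theta_{jc}$ at $p$ and mass $(1-\theta_{jc})/k$ at each neighbor of $p$, where
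\[
\theta_{j1}=2\delta_{j+1},\qquad\theta_{j0}=2(\delta_j-\delta_{j+1}).
\]
Its moment matrix satisfies $u_j^TYu_j=\ell_j(x(Y))=\delta_j$ and $(Yu_j)_n=\delta_{j+1}$. It also satisfies $Yu_j=0$ for $j<i$.

The only factor that can be negative is $\theta_{i0}$. The marginal on tuple $i$ is nonnegative because $\theta_{i0}+\theta_{i1}=0$. Any other $k$-set omits a variable of tuple $i$. Summing out that variable merges $p$ with one of its neighbors, which gives a positive mass. So $Y\in Q_k$. The values $\ell_{i+1},\dots,\ell_m$ at these points fill an open set. Together with $F$, this proves the claim.
\end{ex}

\section{Lower Bounds on the Size of the Lift}

The template $Q_{k+1}$ depends only on $n$ and $k$, and $Q_\T$ depends only on the graph. We now show that no template with this independence can be much smaller. The bounds do not apply to algorithms that choose their LP after inspecting the coefficients of $L$.

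We say that a template $Q$ \emph{matches full FR on a graph $G$} if $r_Q\le r_{\FR}$ for all pairs $(P,L)$ whose constraint graph is contained in $G$.

\begin{thm}\label{thm:lower}
Let $Q\subseteq\Sno$ be a template of size $N$.
\begin{enumerate}
\item[(i)] Let $1\le k<n$. If $r_Q\le r_k$ for all $(P,L)$, then
\[
N\ge2^{-k}\lfloor n/(k+1)\rfloor^{k+1}.
\]
If we only require that $r_Q\le n$ whenever $r_k\le n$, then still $N\ge2^{-k}\lfloor n/k\rfloor^k$.
\item[(ii)] Let $4\le w<n$, and let $G$ consist of all edges that meet $[w]$, so that $G$ has treewidth $w$. If $Q$ matches full FR on $G$, then $N\ge2^{\lfloor w/4\rfloor}(n-w)$.
\item[(iii)] Let $G$ be any graph on $[n]$ with a $16k\times16k$ grid minor, $k\ge1$. If $Q$ matches full FR on $G$, then $N\ge2^k$.
\end{enumerate}
\end{thm}

By (i), the size of $Q_{k+1}$ is optimal up to a factor $(8e)^{k+1}$. For fixed $k$, matching one step of width-$k$ partial FR takes $\Theta(n^k)$ inequalities, with the upper bound from \cite{HSX}. Matching all steps with one LP takes $\Theta(n^{k+1})$. By (ii), the optimal size at treewidth $w$ is $2^{\Theta(w)}(n-w)$.

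The proofs use Yannakakis's slack functions \cite{Yan} and the unique disjointness pattern of \cite{FMPTW,BFPS}. For fixed $k$, bounds of the kind in the second sentence of (i) are known up to logarithmic factors for general pattern matrices \cite{LRS}. The additional factor $n$ in the first sentence comes from a dimension count.

\subsection{A counting argument}

Let $K$ be the disjoint union of sets $K_1,\dots,K_k$, each of size $M$, and let $\mathcal S=K_1\times\dots\times K_k$. For $s\in\mathcal S$ and $y\in\{0,1\}^K$, write $y(s)=\sum_iy_{s_i}$. Call $\cR\subseteq\mathcal S\times\{0,1\}^K$ \emph{admissible} if
\[
y(s)=0\quad\text{and}\quad y'(s)\ne1\qquad\text{for all }(s,y),(s',y')\in\cR .
\]
The next proof adapts the induction of Kaibel and Weltge \cite{KW} from single coordinates to blocks.

\begin{lem}\label{lem:count}
Every admissible set has at most $2^{kM}$ elements.
\end{lem}
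\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Write the elements of $\cR$ as $((s,a),(y,v))$, with $a\in K_k$ and $v\in\{0,1\}^{K_k}$. For $z\in\{0,1\}^{K_k}$, let $\cR_z$ be the set of pairs $(s,y)$ that have an extension $(a,v)$ in $\cR$ with $z_a=0$ and $v\le z$.

Each $\cR_z$ is admissible. Indeed, let $(s,y),(s',y')\in\cR_z$ have such extensions $(a,v)$ and $(a',v')$. Then $y(s)=0$. Also $v'_a\le z_a=0$, so $y'(s)=y'(s)+v'_a\neq1$.

Now fix $(s,y)$, and let $D$ be the set of indices $a$ that occur in its extensions. For any two extensions $(a,v)$ and $(a',v')$ we have $v'_a=y(s)+v'_a\ne1$. So every vector $v$ that occurs vanishes on $D$. Send the extension $(a,v)$ to
\[
z=v+\mathbf 1_{D\setminus\{a\}} .
\]
This map is injective: $a$ is the only zero of $z$ in $D$, and $v$ agrees with $z$ outside $D$. Moreover, $(s,y)\in\cR_z$. Therefore $|\cR|\le\sum_z|\cR_z|\le2^M\cdot2^{(k-1)M}$.
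\end{proof}

\begin{lem}\label{lem:span}
Let $K\subseteq[n]$ be as above, let $J\subseteq[n]\setminus K$, and let $q_1,\dots,q_N$ be real functions on $\{0,1\}^n$. For $s\in\mathcal S$, let $T_s$ be the set of indices $t$ such that $q_t$ vanishes at every binary zero of $\ell_s$. Suppose that, for every $s$, the span of $\{q_t\mid t\in T_s\}$ contains $\ell_s^2$ and all the functions $x_j\ell_s$, $j\in J$. Then
\[
N\ge(|J|+1)(M/2)^k .
\]
\end{lem}
\begin{proof}
Let $y$ be $x_K$ with the coordinates in $K_1$ complemented, so that $\ell_s=1-y(s)$. Write $q_t(y,\cdot)$ for $q_t$ as a function of the coordinates outside $K$. Define
\[
\cR_t=\{(s,y)\mid y(s)=0,\ t\in T_s,\ q_t(y,\cdot)\not\equiv0\}.
\]
If $t\in T_s$ and $y'(s)=1$, then $q_t(y',\cdot)\equiv0$. Hence $\cR_t$ is admissible.

Fix $(s,y)$ with $y(s)=0$. Then $\ell_s=1$ whatever the remaining coordinates are. So the functions $q_t(y,\cdot)$, $t\in T_s$, span a space containing the linearly independent functions $1$ and $x_j$, $j\in J$. At least $|J|+1$ of them are therefore nonzero, and $(s,y)$ lies in at least $|J|+1$ of the sets $\cR_t$. There are $M^k2^{kM-k}$ such pairs. Lemma~\ref{lem:count} gives $N2^{kM}\ge(|J|+1)M^k2^{kM-k}$.
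\end{proof}

We apply Lemma~\ref{lem:span} to slack functions. Fix a description of $Q$ with $N$ inequalities and a preimage of each $Y(x)$, $x\in\{0,1\}^n$. Let $q_t(x)\ge0$ be the slack of the $t$-th inequality at that preimage. If an affine function $\phi$ is nonnegative on $Q$, Farkas' lemma gives
\[
\phi(Y(x))=\lambda_0+\sum_t\lambda_tq_t(x),\qquad\lambda\ge0 .
\]
If the left side vanishes at all binary zeros of $\ell_s$, then $\lambda_0=0$ and $\lambda_t=0$ for $t\notin T_s$. In that case
\begin{equation}\label{eq:farkas}
\phi(Y(\cdot))\in\spn\{q_t\mid t\in T_s\}.
\end{equation}

\subsection{Two test instances}

Fix a $k$-tuple $s$, an index $j\in[n]$ outside $s$, and $\gamma\in\R$.
\begin{itemize}
\item In instance $\mathrm I(s)$, we take $P=\{x\in[0,1]^n\mid|\ell_s(x)|\le\frac12\}$, and $L$ consists of the arrow constraints and $u_s^TYu_s=0$.
\item In instance $\mathrm{II}(s,j,\gamma)$, we add $x_j\le\frac12$ to $P$ and $Y_{jj}=\gamma(Yu_s)_j$ to $L$.
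\end{itemize}
In the first instance, $F$ is the set of binary zeros of $\ell_s$. It has dimension $n-1$, and the step $W_1=u_su_s^T$ shows that $r_k\le n$. In the second, $F$ consists of those zeros with $x_j=0$. It has dimension $n-2$, and the further step $W_2=e_je_j^T$ shows that $r_k\le n-1$.

\begin{lem}\label{lem:test}
Let $Q$ be a template.
\begin{enumerate}
\item[(a)] If $r_Q\le n$ on $\mathrm I(s)$, then $u_s^TYu_s\ge0$ for all $Y\in Q$.
\item[(b)] If $r_Q\le n-1$ on $\mathrm{II}(s,j,\gamma)$ for all $\gamma$, then $(Yu_s)_j=0$ for all $Y\in Q$ with $u_s^TYu_s=0$.
\end{enumerate}
\end{lem}
\begin{proof}
In each case fix a point $x^0\in F$.

(a) Suppose that $\bar Y\in Q$ and $u_s^T\bar Yu_s=-\beta<0$. Then $k\ge2$, because the diagonal of $\bar Y$ is nonnegative. So $\ell_s$ takes both values $\pm1$ on binary points. Choose a binary $x^1$ with $\ell_s(x^1)=\pm1$ and $\ell_s(x(\bar Y))+\beta\ell_s(x^1)\ne0$. For small $\delta>0$, the matrix
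\[
Y=(1-\delta-\delta\beta)Y(x^0)+\delta\bar Y+\delta\beta Y(x^1)
\]
lies in $Q\cap L$, and $x(Y)\in P$. Since $\ell_s(x(Y))\neq0$, the set $P_Q$ contains $F$ and a point outside $\aff F$. Thus $r_Q=n+1$, a contradiction.

(b) Suppose that $\bar Y\in Q$ has $u_s^T\bar Yu_s=0$ and $(\bar Yu_s)_j\ne0$. Put $\gamma=(\bar Y_{jj}+1)/(\bar Yu_s)_j$, and let $x^1$ be $x^0$ with coordinate $j$ changed to one. For small $\delta>0$, the matrix
\[
Y=(1-2\delta)Y(x^0)+\delta\bar Y+\delta Y(x^1)
\]
satisfies $u_s^TYu_s=0$ and $Y_{jj}=\delta(\bar Y_{jj}+1)=\gamma(Yu_s)_j$. So $Y\in Q\cap L$ and $x(Y)\in P$. Since $x(Y)_j>0$, we get $r_Q\ge n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Let $K\subseteq[n]$ be split into $k$ blocks of size $M$. If the hypothesis of Lemma~\ref{lem:test}(a) holds for all $s\in\mathcal S$, then \eqref{eq:farkas} applies to $\phi_s(Y)=u_s^TYu_s$. Its value at $Y(x)$ is $\ell_s(x)^2$. Lemma~\ref{lem:span} with $J=\emptyset$ and $M=\lfloor n/k\rfloor$ gives the second bound in (i).

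Suppose that the hypothesis of Lemma~\ref{lem:test}(b) holds as well, for all $j\in J=[n]\setminus K$. Then $(Yu_s)_j$ vanishes on the nonempty polyhedron $Q\cap\{\phi_s\le0\}$. By LP duality, there is $C\ge0$ such that $(Yu_s)_j+C\phi_s(Y)\ge0$ on $Q$. The value of this function at $Y(x)$ is $x_j\ell_s(x)+C\ell_s(x)^2$. By \eqref{eq:farkas}, the span of $\{q_t\mid t\in T_s\}$ contains this function and $\ell_s^2$, and hence $x_j\ell_s$. Lemma~\ref{lem:span} yields
\begin{equation}\label{eq:bound}
N\ge(n-kM+1)(M/2)^k .
\end{equation}
The first bound in (i) follows by taking $M=\lfloor n/(k+1)\rfloor$.

For (ii), take $k=\lfloor w/4\rfloor$, $M=4$ and $K\subseteq[w]$. Every edge of the test instances meets $K$, so their constraint graphs are contained in $G$. Since $r_{\FR}\le r_k$, both hypotheses hold, and \eqref{eq:bound} gives the claim.
\end{proof}

\subsection{Grid minors}

Aboulker et al.\ \cite{AFHMS} used grid minors and crossover gadgets to bound the size of exact formulations of correlation polytopes. We follow their plan. A template need not be exact, however, so our gadget must work for all positive semidefinite solutions and not only for binary ones.

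\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $m=4k$. Cut the grid into $m\times m$ tiles of size $4\times4$, and divide each tile into six connected regions:
\[
\begin{array}{cccc}
h&v&v&v\\
h&11&11&01\\
h&10&11&00\\
\cdot&10&00&00
\end{array}
\]
Let $h'$ be the region $h$ of the tile to the right, and let $v'$ be the region $v$ of the tile below. The regions correspond to disjoint connected vertex sets of $G$, and adjacent regions are joined by an edge of $G$. Call the entries $Y_{00}$, $Y_{0i}$, $Y_{ii}$ and $Y_{ij}$ for $ij\in E(G)$ \emph{visible}.

\emph{The gadget.} We define an affine space $L_0$ by equations in the visible entries. Impose the arrow constraints, and impose $Y_{ii}+Y_{jj}-2Y_{ij}=0$ on each edge inside a region. If $Y$ is the Gram matrix of $g_0,\dots,g_n$, all vertices of a region $\alpha$ then carry the same vector $g_\alpha$. We read $\|g_\alpha\|^2=\langle g_0,g_\alpha\rangle$ at a fixed vertex of $\alpha$. For adjacent regions, we read $\langle g_\alpha,g_\beta\rangle$ on a fixed edge between them. With this convention, the following conditions are linear equations in the visible entries. We impose them in every tile:
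\begin{align}
&\|g_h-g_{11}-g_{10}\|^2=\|g_v-g_{11}-g_{01}\|^2=0,\label{eq:g1}\\
&\langle g_\alpha,g_\beta\rangle=0\quad\text{for distinct }\alpha,\beta\in\{00,01,10,11\}\text{ with }\{\alpha,\beta\}\ne\{01,10\},\label{eq:g2}\\
&\langle g_h,g_v\rangle=\|g_{11}\|^2,\qquad\|g_{00}\|^2+\|g_{01}\|^2+\|g_{10}\|^2+\|g_{11}\|^2=1,\label{eq:g3}\\
&\|g_0-g_{h'}-g_{01}-g_{00}\|^2=\|g_0-g_{v'}-g_{10}-g_{00}\|^2=0.\label{eq:g4}
\end{align}
An equation in \eqref{eq:g4} is omitted if the neighboring tile does not exist. In the diagonal tiles we also impose $\|g_h-g_v\|^2=0$.

Let $Y\in L_0$ be positive semidefinite. By \eqref{eq:g1} and \eqref{eq:g2},
\[
\langle g_h,g_v\rangle=\|g_{11}\|^2+\langle g_{10},g_{01}\rangle .
\]
So \eqref{eq:g3} makes all four vectors $g_{00},g_{01},g_{10},g_{11}$ pairwise orthogonal. With the arrow constraints, it follows that $\|g_0-g_{00}-g_{01}-g_{10}-g_{11}\|^2=1-2+1=0$. Now \eqref{eq:g1} and \eqref{eq:g4} give $g_{h'}=g_h$ and $g_{v'}=g_v$. Hence there are vectors $f_1,\dots,f_m$ such that $g_h=f_i$ and $g_v=f_j$ in tile $(i,j)$.

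The Gram matrix of $g_0,f_1,\dots,f_m$ can therefore be read from visible entries, using tile $(i,j)$ for $\langle f_i,f_j\rangle$, $i\le j$. This defines a linear map $Z$ of the visible entries with $Z(Y)\succeq0$ on $L_0\cap\Snop$.

Every $y\in\{0,1\}^m$ extends to a binary point $\xi(y)$ with $Y(\xi(y))\in L_0$ and $Z(Y(\xi(y)))=\tilde y\tilde y^T$. In tile $(i,j)$, give $h$ the value $y_i$ and $v$ the value $y_j$. Give the value one to the region labeled by the pair $(y_i,y_j)$, and zero to all remaining variables.

\emph{The inequalities.} Split $[m]$ into $k$ blocks of size four. For $s\in\mathcal S$, put $\phi_s(Y)=u_s^TZ(Y)u_s$, with $u_s\in\R^{m+1}$ as in \eqref{eq:us}. We claim that $\phi_s\ge0$ on $Q\cap L_0$.

Suppose that $\phi_s(\bar Y)<0$ for some $\bar Y\in Q\cap L_0$. The form $\ell_s$ has at least two binary zeros, so we can choose one, $y^0$, such that $x^0=\xi(y^0)$ differs from $x(\bar Y)$. Let $P$ be the segment from $x^0$ to $\frac12(x^0+x(\bar Y))$, so that $F=\{x^0\}$. Let $L$ be the set of matrices whose visible part lies on the segment between the visible parts of $Y(x^0)$ and $\bar Y$. Then $L\subseteq L_0$, and the constraint graph of $L$ is contained in $G$.

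The function $\phi_s$ is negative on this segment except at the endpoint $Y(x^0)$. So a positive semidefinite $Y\in L$ has the same visible part as $Y(x^0)$. The Schur complement of $Y_{00}$ then has zero diagonal, which forces $Y=Y(x^0)$. Thus $r_{\FR}=1$. But $Q\cap L$ contains the whole segment from $Y(x^0)$ to $\bar Y$, so $r_Q=2$. This contradiction proves the claim.

The polyhedron $Q\cap L_0$ has a description with $N$ inequalities, and $\phi_s(Y(\xi(y)))=\ell_s(y)^2$. Regard its slack functions as functions of $y\in\{0,1\}^m$. The argument for \eqref{eq:farkas} and Lemma~\ref{lem:span}, with $M=4$ and $J=\emptyset$, give $N\ge2^k$.
\end{proof}

\begin{cor}
The graphs of a minor-closed class admit polynomial-size templates that match full FR if and only if the class has bounded treewidth.
\end{cor}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(i). A minor-closed class of unbounded treewidth contains every square grid \cite{RS}. On the square grid with $n\ge256$ vertices, Theorem~\ref{thm:lower}(iii) gives $N\ge2^{\lfloor\sqrt n/16\rfloor}$.
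\end{proof}

\section{Conclusion}

The comparison \eqref{eq:HY} for the Shor relaxation extends to general relaxations once affine FR is applied to a suitable lift. When the constraint graph has bounded treewidth, one LP with linearly many variables reduces at least as much as full FR and restores Slater's condition. For every relaxation and fixed $k$, one LP with $O(n^{k+1})$ added inequalities reduces at least as much as the whole run of factor-width-$k$ partial FR. Among lifts that do not depend on the constraint coefficients, both sizes have the best possible order of growth. The results are theoretical, and we have not tested the numerical behavior of these LPs.

\end{document}
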